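# Deciding regular games by deleting one position at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Khoussainov, and Xiao proved that regular games on finite bipartite arenas can be decided in time single exponential in the number of positions. We give a simpler, self-contained proof. We allow subgames with dead ends, and show that two bits attached to a set $X$ of positions can be computed from the bits attached to the sets $X\setminus\{v\}$. The proof uses no attractors and does not assume determinacy. For an explicitly given game $\mathcal G$ with $n$ positions and $m$ edges, the resulting RAM algorithm takes time $O(2^n m)$ for Muller, McNaughton, and coloured Muller conditions (with at most $n$ colours). It takes time $O(kn+2^nn^2)$ for Rabin, Streett, and KL conditions with $k$ pairs. The space is $O(|\mathcal G|+2^n)$ in all cases. These bounds imply all the dynamic programming bounds of Liang, Khoussainov, and Xiao.

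**Keywords.** Regular games, Muller games, Rabin games, dynamic programming, determinacy.

## 1. Introduction

Infinite games on finite graphs model the interaction of a controller with its environment; see [3] for an overview. In a regular game, the positions visited infinitely often determine the winner. The main result of Z. Liang, B. Khoussainov, and M. Xiao in [8] is that six classes of such games can be decided in time single exponential in the number of positions, however large the winning condition is. We derive this result, with better bounds, from one Boolean recurrence.

We first fix the terminology, and then compare our proof and bounds with earlier ones.

### 1.1. Arenas, regular games, and subgames

**Definition 1.1.** An **arena** is a finite directed graph $(V,E)$ with a partition $V=V_0\cup V_1$ of its **positions**, such that $E\subseteq (V_0\times V_1)\cup(V_1\times V_0)$ and every position has a successor.

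Put $n=|V|$ and $m=|E|$, so that $n\le m\le n^2$. For $\sigma\in\{0,1\}$ and $X\subseteq V$, put $\bar\sigma=1-\sigma$ and $X_\sigma=X\cap V_\sigma$. Let $E(X)$ be the set of successors of positions in $X$.

Two players move a token along the edges, and Player $\sigma$ chooses the move when the token is in $V_\sigma$. For an infinite path $\rho$, let $\mathsf{Inf}(\rho)$ be the set of positions that $\rho$ visits infinitely often.

**Definition 1.2.** A **regular game** $\mathcal G$ is an arena with one of the following conditions, where $I=\mathsf{Inf}(\rho)$. Player 1 wins the paths that Player 0 does not win.

1. **Muller:** a partition $(\mathcal F_0,\mathcal F_1)$ of $2^V$. Player 0 wins if $I\in\mathcal F_0$.
2. **Coloured Muller:** a map $c:V\to C$ and a family $\Omega\subseteq 2^C$. Player 0 wins if $c(I)\in\Omega$.
3. **McNaughton:** a set $W\subseteq V$ and a family $\Omega\subseteq 2^W$. Player 0 wins if $I\cap W\in\Omega$.
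4. **Rabin:** pairs $(A_1,B_1),\dots,(A_k,B_k)$ of subsets of $V$. Player 0 wins if some $i$ has $I\cap A_i\ne\emptyset$ and $I\cap B_i=\emptyset$.
5. **Streett:** pairs as in a Rabin game. Player 0 wins if there is no such $i$.
6. **KL:** pairs $(u_1,S_1),\dots,(u_k,S_k)$ with $u_i\in V$ and $S_i\subseteq V$. Player 0 wins if some $i$ has $u_i\in I\subseteq S_i$.

In all six cases we write $\mathcal F_\sigma$ for the family of sets $I\subseteq V$ for which the condition declares Player $\sigma$ the winner.

We need a subgame for every nonempty set of positions, so we adopt the usual convention that a player who cannot move loses.

**Definition 1.3.** For nonempty $X\subseteq V$, the **subgame** $\mathcal G(X)$ is played on the subgraph induced by $X$. Its **plays** are the infinite paths in $X$ and the finite paths in $X$ whose last position has no successor in $X$. A finite play is lost by the owner of its last position. An infinite play $\rho$ is won by Player $\sigma$ if $\mathsf{Inf}(\rho)\in\mathcal F_\sigma$.

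Thus $\mathcal G(V)=\mathcal G$. A **strategy** chooses a player's moves as a function of the history. A player **wins from** $v$ if the player has a strategy that wins every play that starts at $v$ and follows it. The set of positions from which Player $\sigma$ wins $\mathcal G$ is $Win_\sigma(\mathcal G)$. To **decide** $\mathcal G$ is to compute $Win_0(\mathcal G)$ and $Win_1(\mathcal G)$.

We use two immediate facts without further mention. Every nonempty suffix of a play has the same winner as the play. A play of $\mathcal G(X)$ that stays in $Y\subseteq X$ is also a play of $\mathcal G(Y)$, with the same winner.

### 1.2. Our contribution in light of known proofs

As in [8], games are given explicitly, $|\mathcal G|$ is the size of the input, and $|C|\le n$. Sets and pairs are listed without repetition. We use a RAM with unit-cost addition, subtraction, comparison, and memory access on $O(n)$-bit words, which is the word size needed to address a table of length $2^n$.

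The main result of [8] consists of the bounds in the middle column below. Statement numbers refer to the May 2024 arXiv version, and all space bounds are in addition to $O(\lvert\mathcal G\rvert)$.

| Games | (Time, space) in [8] | (Time, space) here |
|---|---|---|
| Muller | $O(2^nnm)$, $O(2^n)$; Thm. 4.6 | $O(2^nm)$, $O(2^n)$; Thm. 4.2 |
| Coloured Muller | $O(2^n\lvert C\rvert m)$, $O(2^nn)$; or $O(2^nnm)$, $O(2^n)$; Thms. 4.1, 4.5 | $O(2^nm)$, $O(2^n)$; Thm. 4.2 |
| McNaughton | $O(2^n\lvert W\rvert m)$, $O(2^nn)$; or $O(2^nnm)$, $O(2^n)$; Thm. 4.7 | $O(2^nm)$, $O(2^n)$; Thm. 4.2 |
| KL | $O(2^nnm)$, $O(2^n)$; Thm. 4.10 | $O(2^nn^2)$, $O(2^n)$; Thm. 4.3 |
| Rabin, Streett | $O(kn^2+2^nnm)$, $O(2^nn)$; Thm. 4.14 | $O(kn+2^nn^2)$, $O(2^n)$; Thm. 4.3 |

Since $n\le m$, each entry on the right implies the entries beside it.

**1: Earlier proofs.** Liang, Khoussainov, and Xiao first obtained algorithms with exponential factor $3^n$ by enumerating traps inside subgames [7]. The shortest earlier route to the factor $2^n$ that we know is [8, Theorem 4.1]. It tabulates the recursion of R. McNaughton [10] and W. Zielonka [11]: remove an attractor, solve what remains, remove a second attractor that depends on the answer, and solve again. This requires the basic theory of attractors and traps and a linear-time attractor algorithm. It also stores a whole winning region for each subgame. To store only a constant number of bits per subgame, [8] adds a trichotomy lemma, two lemmas on traps, and a second algorithm with a larger time bound.

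**2: What becomes simpler.** Those proofs remove attractors so that the remaining graph has no dead ends. Once dead ends are allowed, deleting a single position is enough. The subgames to be consulted can then be read off the edge list, and no fixed point is computed inside a subgame. The whole game-theoretic argument is Lemmas 2.2 and 2.3, which start from the definitions and also prove determinacy. One algorithm replaces both dynamic programming algorithms of [8].

**3: What is borrowed, and related work.** From [7, 8] we take the notion of full win, its tabulation over subsets, the recovery of winning regions from fully won traps, and the splitting of Rabin pairs by positions. The strategy that cycles through targets is classical [10, 11]. The downward closure in Section 4.3 is a standard computation on the subset lattice, namely a Boolean zeta transform; see [1].

A. Grinshpun et al. characterise the nonemptiness of winning regions by chains of alternating traps [4]. Rabin's recursion for Rabin games, which A. Di Stasio and M. Vardi make explicit and memoise [2], also forbids one position at a time, but it solves reachability games between recursive calls. For parity games, S. Haddad [5] and S. Le Roux [6] give determinacy proofs without attractors. We have not seen the recurrence (2.1) below in earlier work.

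**4: Scope.** Section 3 also recovers the recursive bounds of [8, Theorem 3.4]. We do not reprove [8, Theorem 3.2], which is a separate analysis of the classical recursion in terms of $|C|$. When there are few colours or pairs, parameterised algorithms such as that recursion or [9] remain faster than ours.

## 2. Full wins and winning regions

In this section we state the recurrence, prove that it identifies the fully won subgames, and recover the winning regions from it. Fix a regular game $\mathcal G$. Following [7, 8], a player **fully wins** $\mathcal G(X)$ if the player wins $\mathcal G(X)$ from every position of $X$.

Let
$$D_\sigma(X)=X\setminus E(X_\sigma)$$
be the set of positions to which Player $\sigma$ cannot move in $\mathcal G(X)$. The arena is bipartite, so $X_\sigma\subseteq D_\sigma(X)$.

**Definition 2.1.** We define families $P_0$ and $P_1$ of nonempty subsets of $V$ by induction on size. A singleton $\{v\}$ is in $P_\sigma$ if and only if $v\in V_{\bar\sigma}$. For $|X|\ge2$, say that Player $\sigma$ **passes** at $X$ if
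$$X\setminus\{v\}\in P_\sigma\quad\text{for all } v\in D_\sigma(X),$$
and **fails** at $X$ otherwise. Then
$$X\in P_\sigma\iff \text{Player $\sigma$ passes at $X$, and }\big(X\in\mathcal F_\sigma\text{ or Player $\bar\sigma$ fails at $X$}\big).\tag{2.1}$$

In words, $X$ goes to a player who passes, and the winning condition breaks the tie if both pass.

**Lemma 2.2 (Deletion Lemma).** *Let $X\subseteq V$ be nonempty and let $\sigma\in\{0,1\}$.*

1. *If $X\in P_\sigma$, then Player $\sigma$ fully wins $\mathcal G(X)$.*
2. *If $X\notin P_\sigma$, then Player $\bar\sigma$ wins $\mathcal G(X)$ from some position.*

*Proof.* We use induction on $|X|$, for both players at once. If $X=\{v\}$, the owner of $v$ cannot move and loses. Let $|X|\ge2$. The following two claims hold for each $\sigma$.

**(a)** *If Player $\sigma$ fails at $X$, then Player $\bar\sigma$ wins $\mathcal G(X)$ from some position.*

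Take $v\in D_\sigma(X)$ with $X\setminus\{v\}\notin P_\sigma$. By induction, Player $\bar\sigma$ wins $\mathcal G(X\setminus\{v\})$ from some position. The same strategy wins in $\mathcal G(X)$, because Player $\sigma$ cannot move to $v$.

**(b)** *If Player $\sigma$ passes at $X$, then Player $\sigma$ can **chase** any $v\in X$. That is, from every position of $\mathcal G(X)$, the player can ensure that the play visits $v$ or is won by Player $\sigma$.*

If $v\in D_\sigma(X)$, then Player $\sigma$ fully wins $\mathcal G(X\setminus\{v\})$ by induction, and follows a winning strategy for that game until the token is at $v$. If $v\notin D_\sigma(X)$, there is an edge $(u,v)$ with $u\in X_\sigma\subseteq D_\sigma(X)$. Player $\sigma$ chases $u$ as just described, and moves to $v$ if the token reaches $u$.

For Part 1, let $X\in P_\sigma$. Then Player $\sigma$ passes, so (b) applies. By (2.1) there are two cases.

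- *Player $\bar\sigma$ fails at $X$.* By (a), Player $\sigma$ wins $\mathcal G(X)$ from some position $v$. From any position, the player wins by chasing $v$ and switching to that winning strategy if $v$ is reached.
- *$X\in\mathcal F_\sigma$.* Player $\sigma$ chases the positions of $X$ in cyclic order, turning to the next target whenever the current one is reached. If some chase never reaches its target, the player wins by (b). Otherwise the play $\rho$ is infinite, because consecutive targets are distinct, and $\mathsf{Inf}(\rho)=X\in\mathcal F_\sigma$.

For Part 2, let $X\notin P_\sigma$. If Player $\sigma$ fails at $X$, apply (a). Otherwise, (2.1) shows that $X\in\mathcal F_{\bar\sigma}$ and that Player $\bar\sigma$ passes at $X$. Hence $X\in P_{\bar\sigma}$, and Part 1 applies to Player $\bar\sigma$. ∎

The next lemma plays the role of [8, Lemma 4.4], and also gives determinacy.

**Lemma 2.3.** *Let $R_\sigma$ be the union of all $X\in P_\sigma$ with $E(X_{\bar\sigma})\subseteq X$. Then*
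$$R_\sigma=Win_\sigma(\mathcal G)=V\setminus Win_{\bar\sigma}(\mathcal G).$$

*Proof.* Put $Y=V\setminus Win_{\bar\sigma}(\mathcal G)$. For each $X$ in the union, Player $\sigma$ fully wins $\mathcal G(X)$ by Lemma 2.2, and the opponent cannot leave $X$. Hence $R_\sigma\subseteq Win_\sigma(\mathcal G)\subseteq Y$. It remains to show that $Y$, if nonempty, is one of the sets in the union.

A position of Player $\bar\sigma$ with a successor in $Win_{\bar\sigma}(\mathcal G)$ lies in $Win_{\bar\sigma}(\mathcal G)$, so $E(Y_{\bar\sigma})\subseteq Y$. Suppose that $Y\notin P_\sigma$. By Lemma 2.2, Player $\bar\sigma$ wins $\mathcal G(Y)$ from some $y\in Y$. In $\mathcal G$, the player can follow this strategy while the token stays in $Y$, and switch to a winning strategy for $\mathcal G$ if it leaves. So $y\in Win_{\bar\sigma}(\mathcal G)$, a contradiction. ∎

## 3. A recursive algorithm

Evaluating (2.1) without a table already gives the bounds of [8, Theorem 3.4], with a factor $n$ saved in time. Section 4 does not depend on this section.

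**Theorem 3.1.** *Rabin, Streett, and KL games with $k$ pairs can be decided in time $O(n!\,(m+kn))$ and space $O(|\mathcal G|+n^2)$.*

*Proof.* A call on $X$ returns the two bits "$X\in P_0$" and "$X\in P_1$". If $|X|\ge2$, it makes one recursive call on each $X\setminus\{v\}$ with $v\in X$ and then applies (2.1). Apart from the recursive calls, this takes time $O(m+kn)$.

A set of size $j$ causes $j!\sum_{i=1}^{j}1/i!<2\,j!$ calls in total. We run the procedure on every nonempty $X$ and accumulate the sets $R_0$ and $R_1$ of Lemma 2.3. The number of calls is at most $\sum_j\binom nj\,2\,j!\le 2e\cdot n!$. The recursion has depth at most $n$ and uses space $O(n)$ per level. ∎

## 4. A dynamic programming algorithm for all regular games

Let $V=\{v_0,\dots,v_{n-1}\}$. The **code** of $X\subseteq V$ is $\sum_{v_j\in X}2^j$. With the powers of two precomputed, converting between a set and its code takes time $O(n)$. For $v\in X$, one subtraction turns the code of $X$ into the smaller code of $X\setminus\{v\}$. The **table** of a family of subsets of $V$ is its array of $2^n$ membership bits, indexed by codes.

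### 4.1. The algorithm

```
Input:  an arena and the table of F_0
Output: Win_0(G), Win_1(G)

P_0, P_1, R_0, R_1 ← ∅
for each nonempty X ⊆ V, in increasing order of codes, do
    for σ = 0, 1 do
        if |X| = 1 then pass_σ ← (X_σ = ∅)
        else pass_σ ← (X \ {v} ∈ P_σ for all v ∈ X \ E(X_σ))
    for σ = 0, 1 do
        if pass_σ and (X ∈ F_σ or not pass_(1−σ)) then
            add X to P_σ
            if E(X_(1−σ)) ⊆ X then R_σ ← R_σ ∪ X
return R_0, R_1
```

*Figure 1. The algorithm for regular games.*

**Lemma 4.1.** *Given the arena and the table of $\mathcal F_0$, the algorithm in Figure 1 decides $\mathcal G$ in time $O(2^nm)$. It uses two further tables and $O(m)$ words.*

*Proof.* On a singleton, exactly one of the two flags is true, and the set is assigned as in Definition 2.1. On a larger set, the algorithm applies (2.1) to entries that are already computed. By Lemma 2.3, the output is correct.

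For each $X$, one scan of the edges finds $E(X_0)$ and $E(X_1)$. The remaining work consists of $O(n)$ table accesses and other steps. So each $X$ costs time $O(m)$. The only large objects stored are the tables of $\mathcal F_0$, $P_0$, and $P_1$. ∎

It remains to build the table of $\mathcal F_0$ for each type of condition.

### 4.2. Applications to Muller, coloured Muller, and McNaughton games

**Theorem 4.2.** *Muller games, McNaughton games, and coloured Muller games with $|C|\le n$ can be decided in time $O(2^nm)$ and space $O(|\mathcal G|+2^n)$.*

*Proof.* The input lists at most $2^n$ subsets of $V$, $W$, or $C$, respectively. Enter those that are winning for Player 0 into a bit array, in time $O(2^nn)$. For each $X\subseteq V$, compute the code of $X$, $X\cap W$, or $c(X)$ in time $O(n)$, and look it up in this array. This gives the table of $\mathcal F_0$. Now apply Lemma 4.1. ∎

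### 4.3. Applications to Rabin, Streett, and KL games

**Theorem 4.3.** *Rabin, Streett, and KL games with $k$ pairs can be decided in time $O(kn+2^nn^2)$ and space $O(|\mathcal G|+2^n)$. For KL games, this time is $O(2^nn^2)$.*

*Proof.* Consider a Rabin game. For each $u\in V$, let $L_u$ list the codes of the sets $V\setminus B_i$ with $u\in A_i$. Building all these lists takes time $O(n+kn)$ and space $O(|\mathcal G|)$. By definition, $X\in\mathcal F_0$ if and only if, for some $u\in X$, the set $X$ is contained in a member of $L_u$.

Start with an empty table for $\mathcal F_0$. For each $u\in V$, do the following.

1. Clear an auxiliary table, and mark the members of $L_u$ in it.
2. Go through all $X$ in decreasing order of codes. If $X$ is marked, mark $X\setminus\{v\}$ for every $v\in X$.
3. Add every marked set that contains $u$ to $\mathcal F_0$.

Every set is processed before its proper subsets. So after Step 2, the marked sets are exactly the subsets of members of $L_u$, and the final table of $\mathcal F_0$ is correct. Each $u$ costs time $O(k+2^nn)$, and the auxiliary table is reused. Lemma 4.1 and $m\le n^2$ give the stated bounds.

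For a Streett game, complement the table of $\mathcal F_0$. For a KL game, let $L_u$ list the codes of the sets $S_i$ with $u_i=u$, and note that $k\le 2^nn$. ∎

This completes the proof of all the bounds in Section 1.2.

**Remark 4.4.** Arenas are bipartite by definition, here as in [8]. A small change handles graphs with arbitrary edges, including loops, within the bounds of Theorems 4.2 and 4.3.

Put a singleton with a loop in $P_\sigma$ exactly when it is in $\mathcal F_\sigma$. For $|X|\ge2$, let $H$ be the graph on $X$ formed by the moves of Player $\sigma$ in $\mathcal G(X)$. Call a strongly connected component of $H$ a *source* if no edge of $H$ enters it from outside. Say that Player $\sigma$ passes at $X$ if $X\setminus K\in P_\sigma$ for every source $K\ne X$.

Claim (a) holds because Player $\sigma$ cannot enter a source. For claim (b), choose a source $K$ from which $v$ is reachable in $H$. Player $\sigma$ follows a winning strategy for $\mathcal G(X\setminus K)$ until the token is in $K$ (there is nothing to do if $K=X$), and then walks to $v$ in $H$. The rest of Section 2 is unchanged. The sources are disjoint and can be found in linear time, so each $X$ still costs $O(m)$.

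## 5. Conclusion

Determinacy of regular games on finite arenas and their decidability in single exponential time both follow from the recurrence (2.1). The algorithm visits every subset of $V$, so it gains nothing from a small set $C$ or $W$. In particular, it does not answer the question in [8] of whether the factor $2^{|V|}$ can be replaced by $2^{|W|}$ for McNaughton games.
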